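\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\LARGE\bf
A Short Equilibrium Analysis of Scalar LQG Control\\ under Adversarial Attack
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, D\'an, and Liu studied a finite horizon game in which an agent controls a scalar linear Gaussian system by affine rules. An adversary chooses the gain and the noise variance of each observation, subject to a mutual information constraint, and discloses them afterwards. We give a short, self-contained proof of their characterization of the subgame perfect equilibria in pure and in behavioral strategies. Completing a square reduces a stage to an estimation game, which a scaling argument solves for every interval of admissible gains. This gives all equilibria for any horizon if the interval is a point or contains zero, and for two stages otherwise. These are the ranges treated in the original work. The proof also identifies the freedom of the adversary in the last two stages, which the original statements omit.
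\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}
A controller whose measurements pass through an adversary has to decide how far to trust them. Li, D\'an, and Liu~\cite{li2020} modeled this decision for scalar linear quadratic Gaussian (LQG) control as a zero-sum game. The adversary multiplies the state by a gain from an interval $[\varepsilon',\varepsilon]$ and adds a limited amount of noise. The agent applies an affine rule to the result, and learns the attack parameters only after acting.

Their main result describes the subgame perfect equilibria (SPEs) for two or more stages. A pure strategy SPE exists exactly when the interval is a single nonzero point \cite[Thm.~1]{li2020}. When zero is interior to the interval, the adversary randomizes and the agent ignores the current observation \cite[Thm.~3]{li2020}. There is no SPE when zero is an endpoint, and the remaining case is solved for two stages \cite[Thms.~5,~6]{li2020}. The proofs consist of three separate arguments, which eliminate the decision variables in turn through ten expanded Q-functions.

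We prove these four theorems and their value formulas by one argument in two steps. First, we measure the cost relative to full state feedback. What remains of a stage is a mean square error plus a multiple of the posterior variance, so the agent's best response is a linear regression. Second, we observe that under maximal noise the loss depends on the gains of the two players only through their product. Consequently, if the agent responds optimally to a random gain $\Pi$ with $E(\Pi)\neq0$, the adversary wants to be as far as possible from the point $E(\Pi^2)/E(\Pi)$. Existence, nonexistence, and the mixing probabilities can then be read off.

The argument gives necessary and sufficient conditions together. It therefore also determines all SPEs when zero is interior, where the proof in~\cite{li2020} verifies a proposed family. The original statements need small corrections in the last two stages, which we spell out in Remarks~\ref{rm:pure} and~\ref{rm:beh}.

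Section~\ref{sec:rel} credits earlier work and Section~\ref{sec:model} defines the game. Section~\ref{sec:eq} states the results, Section~\ref{sec:num} gives two examples, and Section~\ref{sec:con} concludes. The proof is in the appendix.

{\bf Notation:} Capital letters such as $S$, $\Pi$, $\Delta^2$, $U$ are random variables with values $s$, $\pi$, $\delta^2$, $u$. The Gaussian law with mean $\mu$ and variance $\sigma^2$ is $\mathcal{N}(\mu,\sigma^2)$.

\section{RELATED WORK}
\label{sec:rel}
The game and its equilibrium formulas are due to~\cite{li2020}, whose proof is the only earlier one known to us. We retain from it backward induction and two observations: noise benefits the adversary, and convexity pushes its gain to an endpoint. Sun, Li, and Wang~\cite{sun2022} later treated a different game, in which the actions are falsified. These models descend from cheap talk~\cite{crawford1982}; other multi-stage quadratic versions appear in~\cite{saritas,sayin}.

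The completion of squares that we use is classical in stochastic control \cite[Ch.~8]{astrom1970}. Closest to our one-stage game is the work of Donmez, Inan, and Kozat~\cite{donmez2012} on minimax affine estimation under an uncertain gain. They too write the error as a parabola in the gain and maximize it at an endpoint. Their noise variance is fixed, whereas here the maximal noise scales with the gain, and our scaling step depends on this. The two-point distribution in Theorem~\ref{th:two} is familiar from the equality case of the Kantorovich inequality, which we do not need.

\section{ADVERSARIAL LQG CONTROL PROBLEM}
\label{sec:model}
We use the model of~\cite{li2020}. In stage $1\leq i\leq N$ the state, observation, action, and reward satisfy
\begin{gather}
S_{i+1}=\alpha_iS_i+\beta_iA_i+Z_i,\qquad \hat S_i=\Pi_iS_i+C_i,\\
A_i=\kappa_i\hat S_i+\rho_i,\qquad R_i=-\theta_iS_i^2-\phi_iA_i^2,
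\label{eq:affine}
\end{gather}
where $\alpha_i,\beta_i\neq0$ and $\theta_i,\phi_i>0$. The initial state is $S_1\sim\mathcal N(\mu_1,\sigma_1^2)$ with $\sigma_1^2>0$. The disturbance $Z_i\sim\mathcal N(0,\omega_i^2)$, $\omega_i^2>0$, is independent of everything that precedes it. Given the past, $S_i$, and the adversary's choice $(\pi_i,\delta_i^2)$, the noise $C_i$ has law $\mathcal N(0,\delta_i^2)$.

\subsection{LQG Recapitulation}
Starting from $\tilde\theta_{N+1}=0$, define the Riccati coefficients
\begin{gather}
h_i=\phi_i+\tilde\theta_{i+1}\beta_i^2,\qquad
k_i=-\tilde\theta_{i+1}\alpha_i\beta_i/h_i,\\
\tilde\theta_i=\theta_i+\tilde\theta_{i+1}\alpha_i^2-h_ik_i^2 .
\label{eq:riccati}
\end{gather}
Since $\tilde\theta_i=\theta_i+\tilde\theta_{i+1}\alpha_i^2\phi_i/h_i$, we have $h_i,\tilde\theta_i>0$ for $i\leq N$. Hence $k_i\neq0$ for $i<N$, while $k_N=0$. Comparing coefficients shows that for all $s$ and $a$,
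\begin{multline}
\theta_is^2+\phi_ia^2+\tilde\theta_{i+1}(\alpha_is+\beta_ia)^2\\
=\tilde\theta_is^2+h_i(a-k_is)^2.
\label{eq:square}
\end{multline}

\subsection{Adversarial Model}
The pair $(\pi_i,\delta_i^2)$ is disclosed at the end of stage $i$. The belief $b_i=\mathcal N(\mu_i,\sigma_i^2)$ is the law of $S_i$ given the observations, actions, and disclosures of the earlier stages. For given real numbers $\varepsilon'\leq\varepsilon$ and $\lambda>1$, the feasible attacks are
\begin{equation}
\pi_i\in[\varepsilon',\varepsilon]\setminus\{0\},\qquad
0\leq\delta_i^2\leq\frac{\pi_i^2\sigma_i^2}{\lambda-1}.
\label{eq:feasible}
\end{equation}
These are the attacks with gain in $[\varepsilon',\varepsilon]$ that leave mutual information at least $\frac12\log\lambda$ between $S_i$ and $\hat S_i$. We call an attack \emph{tight} if $\delta_i^2=\pi_i^2\sigma_i^2/(\lambda-1)$. A distribution over attacks is tight if this equality holds almost surely.

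\subsection{Adversarial LQG Control Game}
A behavioral strategy $g_i$ of the adversary assigns to each belief $b_i$ a distribution on the set~\eqref{eq:feasible}. Given $b_i$, the pair $(\Pi_i,\Delta_i^2)$ is drawn from it independently of $S_i$. The strategy is pure if each of these distributions is a point mass. A strategy $f_i$ of the agent assigns to each belief a pair $(\kappa_i,\rho_i)\in\mathbb R^2$. All strategies are measurable.

The agent maximizes the expected total reward and the adversary minimizes it. A profile $(g_i^*,f_i^*)_{i=1}^N$ is an SPE if, starting from any stage and any belief, neither player gains by a unilateral deviation.

\section{EQUILIBRIUM ANALYSIS}
\label{sec:eq}
We record three standard facts, and then state the results for pure and for behavioral strategies.

\subsection{Value Function and Belief Update}
For a given profile, let $V_i^N(b_i)$ be the expected reward from stage $i$ onward, with $V_{N+1}^N=0$. The profile is an SPE if and only if, for all $i$ and $b_i$, its choices in stage $i$ form a saddle point of
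\begin{equation}
Q_i=E\big(R_i+V_{i+1}^N(b_{i+1})\,\big|\,b_i\big).
\label{eq:Q}
\end{equation}
Necessity follows by deviating in stage $i$ only. For sufficiency, undo a deviation one stage at a time, beginning with the last; no step hurts the deviating player. All expectations exist in $[-\infty,0]$.

By Gaussian conditioning, the variance of $S_i$ after the observation and the disclosure is
$u_i=\sigma_i^2\delta_i^2/(\pi_i^2\sigma_i^2+\delta_i^2)$, and
\begin{gather}
\mu_{i+1}=\alpha_i\frac{\pi_i\sigma_i^2\hat s_i+\delta_i^2\mu_i}{\pi_i^2\sigma_i^2+\delta_i^2}+\beta_ia_i,\\
\sigma_{i+1}^2=\alpha_i^2u_i+\omega_i^2>0.
\label{eq:var}
\end{gather}
The formula for $u_i$ shows the following.

\begin{property}
The variance $u_i$ is strictly increasing in $\delta_i^2$, and it equals $\sigma_i^2/\lambda$ for every tight attack.
\label{pr:u}
\end{property}

Finally, fix a belief and a distribution of attacks, and drop the stage index. Then $\Cov(S,\hat S)=\sigma^2E(\Pi)$ and
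\[
v\triangleq\Var(\hat S)=\sigma^2E(\Pi^2)+\mu^2\Var(\Pi)+E(\Delta^2)>0.
\]
By least squares, the unique minimizer of the error $E[(\kappa\hat S+\rho-kS)^2]$ is the \emph{regression rule}
\begin{equation}
\kappa=k\sigma^2E(\Pi)/v,\qquad \rho=\big(k-\kappa E(\Pi)\big)\mu .
\label{eq:reg}
\end{equation}
The minimal error is $\gamma k^2\sigma^2$, where
\begin{equation}
\gamma=1-\sigma^2(E(\Pi))^2/v.
\label{eq:gamma}
\end{equation}

\subsection{Pure Strategy Equilibria}
The next two statements are Theorem~1 and Corollary~1 of~\cite{li2020}.

\begin{theorem}
For $N\geq2$, a pure strategy SPE exists if and only if $\varepsilon'=\varepsilon\neq0$. In that case the strategies
\begin{gather}
(\pi_i^*,\delta_i^{2*})=\Big(\varepsilon,\ \frac{\varepsilon^2\sigma_i^2}{\lambda-1}\Big),\\
(\kappa_i^*,\rho_i^*)=\Big(\frac{(\lambda-1)k_i}{\lambda\varepsilon},\ \frac{k_i\mu_i}{\lambda}\Big),
\label{eq:purerule}
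\end{gather}
$1\leq i\leq N$, form an SPE. It is unique, even among behavioral strategies, except that $g_N^*$ is arbitrary.
\label{th:pure}
\end{theorem}

\begin{corollary}
For $\varepsilon'=\varepsilon\neq0$, every SPE has the value
\begin{equation}
V_i^N(b_i)=-\tilde\theta_i\mu_i^2-\hat\theta_i\sigma_i^2-\sum_{j=i+1}^N\hat\theta_j\omega_{j-1}^2,
\label{eq:value}
\end{equation}
where $\hat\theta_{N+1}=0$ and
\begin{multline}
\hat\theta_i=\theta_i+\hat\theta_{i+1}\alpha_i^2\\
-\frac{\lambda-1}{\lambda}\big(h_ik_i^2+(\hat\theta_{i+1}-\tilde\theta_{i+1})\alpha_i^2\big).
\label{eq:hat}
\end{multline}
\label{co:pure}
\end{corollary}

\begin{remark}
The uniqueness claims in \cite[Thms.~1,~6]{li2020} do not mention the exception for $g_N^*$, although the proofs there acknowledge it. It cannot be avoided, because the last action is zero whatever is observed.
\label{rm:pure}
\end{remark}

\subsection{Equilibria in Behavioral Strategies}
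The next two statements correspond to Theorem~3 and Corollary~3 of~\cite{li2020}.

\begin{theorem}
For $N\geq2$ and $\varepsilon'<0<\varepsilon$, a profile is an SPE if and only if, at every belief,
\begin{itemize}
\item $(\kappa_i^*,\rho_i^*)=(0,k_i\mu_i)$ for $i\leq N$;
\item $E_{g_i^*}(\Pi_i)=0$ for $i\leq N-1$;
\item $g_i^*$ is tight for $i\leq N-2$.
\end{itemize}
These profiles form a continuum. In each of them the support of $g_i^*$ has at least two points for $i\leq N-1$.
\label{th:beh}
\end{theorem}

\begin{corollary}
For $\varepsilon'<0<\varepsilon$, every SPE has the value~\eqref{eq:value} with $\check\theta$ in place of $\hat\theta$, where $\check\theta_{N+1}=0$ and
\begin{equation}
\check\theta_i=\theta_i+\check\theta_{i+1}\alpha_i^2
-\frac{\lambda-1}{\lambda}(\check\theta_{i+1}-\tilde\theta_{i+1})\alpha_i^2.
\label{eq:check}
\end{equation}
\label{co:beh}
\end{corollary}

\begin{remark}
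The profiles in \cite[Thm.~3]{li2020} are tight and have mean gain zero in all $N$ stages. By Theorem~\ref{th:beh}, each of them is an SPE. The converse, which the wording there also asserts, holds up to stage $N-2$ but needs correction afterwards. Tightness is not necessary in stage $N-1$, and the adversary is unrestricted in stage $N$.
\label{rm:beh}
\end{remark}

The remaining intervals are the subject of Theorems~5 and~6 of~\cite{li2020}, which read as follows.

\begin{theorem}
For $N\geq2$ and $\varepsilon'\varepsilon=0$, no SPE exists.
\label{th:none}
\end{theorem}

\begin{theorem}
For $N=2$, $\varepsilon'<\varepsilon$, and $\varepsilon'\varepsilon>0$, an SPE exists, and it is unique except that $g_2^*$ is arbitrary. The strategy $g_1^*$ is tight, with
\begin{equation}
\Pr(\Pi_1=\varepsilon')=\frac{\varepsilon}{\varepsilon'+\varepsilon},\quad
\Pr(\Pi_1=\varepsilon)=\frac{\varepsilon'}{\varepsilon'+\varepsilon}.
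\label{eq:two}
\end{equation}
The agent uses the rule~\eqref{eq:reg} for $g_1^*$ and $k=k_1$ in stage 1, and $(0,0)$ in stage 2. With $\gamma$ given by~\eqref{eq:gamma} for $g_1^*$,
\begin{equation}
V_1^2(b_1)=-\tilde\theta_1(\mu_1^2+\sigma_1^2)-\theta_2\omega_1^2-\gamma h_1k_1^2\sigma_1^2.
\label{eq:valuetwo}
\end{equation}
\label{th:two}
\end{theorem}

To make these formulas explicit, note that~\eqref{eq:two} gives $E(\Pi_1)=2\varepsilon'\varepsilon/(\varepsilon'+\varepsilon)$ and $E(\Pi_1^2)=\varepsilon'\varepsilon$, so that
\[
v=\varepsilon'\varepsilon\Big(\mu_1^2+\frac{\lambda\sigma_1^2}{\lambda-1}\Big)-(E(\Pi_1))^2\mu_1^2.
\]

\section{NUMERICAL EXAMPLES}
\label{sec:num}
Two examples show why Theorem~\ref{th:beh} has the stated form. In both, $N=2$, $\lambda=2$, $\mu_1=\sigma_1^2=1$, $-\varepsilon'=\varepsilon=1$, and $\Pi_1=\pm1$ with equal probability. By~\eqref{eq:square}, when $A_2=0$ the expected reward is a constant minus $h_1E[(A_1-k_1S_1)^2]$.

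First let $\delta_1^2=1/2$, which is not tight. The agent's best affine response is $A_1=k_1$, $A_2=0$. Against these constant actions all attacks give the same reward, so we have an SPE without maximal noise.

Next let $\delta_1^2=1$, which is tight. Then $E(\hat S_1^2)=3$, $\Var(\hat S_1^2)=16$, and $\Cov(S_1,\hat S_1^2)=2$. The quadratic rule $A_1=k_1\big(1+(\hat S_1^2-3)/8\big)$ has error $3k_1^2/4$, whereas the best affine rule has error $k_1^2$. Thus the affine form~\eqref{eq:affine}, which is part of the game defined in~\cite{li2020}, is a real restriction against a randomizing adversary, contrary to \cite[Remark~3]{li2020}. Against a pure attack it is no restriction, since $(S_i,\hat S_i)$ is then Gaussian and~\eqref{eq:reg} gives the conditional mean of $k_iS_i$.

\section{CONCLUSION}
\label{sec:con}
The finite horizon equilibrium theorems of~\cite{li2020} follow from one completed square and one estimation game. The stages interact only through the posterior variance, which is the same for all tight attacks. As in~\cite{li2020}, behavioral equilibria for $N\geq3$, $\varepsilon'<\varepsilon$, and $\varepsilon'\varepsilon>0$ are not determined here. In that case $\gamma$ depends on the belief, so the value is no longer quadratic.

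\appendix
\subsection{A One-Stage Estimation Game}
Fix a belief $\mathcal N(\mu,\sigma^2)$ with $\sigma^2>0$, and numbers $k\neq0$ and $w\geq0$. The adversary chooses a distribution $g$ on~\eqref{eq:feasible} to maximize, and the agent chooses $(\kappa,\rho)$ to minimize, the loss
\begin{equation}
E[(\kappa\hat S+\rho-kS)^2]+wE(U).
\label{eq:loss}
\end{equation}

\begin{proposition}
The pair $g$, $(\kappa,\rho)$ is a saddle point of~\eqref{eq:loss} if and only if $(\kappa,\rho)$ is the regression rule for $g$ and one of the following holds:
\begin{itemize}
\item[(a)] $\varepsilon'=\varepsilon\neq0$ and $g$ is tight;
\item[(b)] $\varepsilon'<0<\varepsilon$, $E(\Pi)=0$, and $g$ is tight if $w>0$;
\item[(c)] $\varepsilon'<\varepsilon$, $\varepsilon'\varepsilon>0$, and $g$ is tight with the gain distribution~\eqref{eq:two}.
\end{itemize}
\label{pr:stage}
\end{proposition}

\begin{proof}
The agent cannot affect $U$, so its unique best response to $g$ is~\eqref{eq:reg}. Fix $g$ and this response. We have to decide when $g$ is concentrated on the attacks $(\pi,\delta^2)$ that maximize the conditional loss
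\begin{equation}
E[((\kappa\pi-k)S+\rho)^2]+\kappa^2\delta^2+wu.
\label{eq:cond}
\end{equation}

Suppose $E(\Pi)=0$. Since $\Pi\neq0$, this requires $\varepsilon'<0<\varepsilon$. Here $\kappa=0$, so only the term $wu$ depends on the attack, and Property~\ref{pr:u} gives exactly (b).

Suppose $E(\Pi)\neq0$. Now $\kappa\neq0$, so~\eqref{eq:cond} is strictly increasing in $\delta^2$. Hence $g$ must be tight, which we assume from here on, and only tight deviations matter. If $\varepsilon'=\varepsilon$, there is just one tight attack, and we obtain (a). Let $\varepsilon'<\varepsilon$. For a tight attack,~\eqref{eq:cond} equals
\[
E[((\kappa\pi-k)S+\rho)^2]+\frac{\sigma^2(\kappa\pi)^2}{\lambda-1}+\frac{w\sigma^2}{\lambda},
\]
a strictly convex quadratic function of the product $\kappa\pi$. Write it as a constant plus $\eta(\pi-m)^2$, with $\eta>0$. Multiplying $\kappa$ by $t$, with $\rho$ fixed, has the same effect on this expression as multiplying $\pi$ by $t$. As $\kappa$ is optimal, $t=1$ minimizes $E[(t\Pi-m)^2]$. Therefore
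\begin{equation}
E[\Pi(\Pi-m)]=0,\quad\text{i.e.,}\quad m=E(\Pi^2)/E(\Pi).
\label{eq:key}
\end{equation}
The feasible gains are dense in $[\varepsilon',\varepsilon]$. So $g$ is a best response if and only if $\Pi$ is almost surely a point of $[\varepsilon',\varepsilon]$ farthest from $m$.

Such a point is an endpoint and differs from $m$. A constant $\Pi$ would equal $m$ by~\eqref{eq:key}. Thus a best response $g$ uses both endpoints, and $m$ is their midpoint. With $p=\Pr(\Pi=\varepsilon')\in(0,1)$, equation~\eqref{eq:key} becomes $p\varepsilon'=(1-p)\varepsilon$, which gives (c). Conversely, under (c) we have $E(\Pi)\neq0$, and~\eqref{eq:key} gives $m=(\varepsilon'+\varepsilon)/2$. Both endpoints are then farthest from $m$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:pure}--\ref{th:two} and Corollaries~\ref{co:pure} and~\ref{co:beh}}
\begin{proof}
If $\varepsilon'=\varepsilon=0$, no attack is feasible and there is no SPE. Otherwise we determine the saddle points of~\eqref{eq:Q} backward in $i$.

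\emph{Reduction.} Suppose that, for constants $d_{i+1}\geq0$ and $e_{i+1}$ and all beliefs $b=\mathcal N(\mu,\sigma^2)$,
\begin{equation}
-V_{i+1}^N(b)=\tilde\theta_{i+1}(\mu^2+\sigma^2)+d_{i+1}\sigma^2+e_{i+1}.
\label{eq:form}
\end{equation}
Since $b_{i+1}$ is a conditional law of $S_{i+1}$, we have, given $b_i$,
\[
E(\mu_{i+1}^2+\sigma_{i+1}^2)=E[(\alpha_iS_i+\beta_iA_i)^2]+\omega_i^2.
\]
Put $e_i=e_{i+1}+(\tilde\theta_{i+1}+d_{i+1})\omega_i^2$. Then~\eqref{eq:square} and~\eqref{eq:var} yield
\begin{multline}
-Q_i=\tilde\theta_i(\mu_i^2+\sigma_i^2)+e_i\\
+h_iE[(A_i-k_iS_i)^2]+\alpha_i^2d_{i+1}E(U_i).
\label{eq:red}
\end{multline}
The players affect only the second line. For $i<N$ it is $h_i$ times the loss~\eqref{eq:loss}, with $k=k_i$ and $w=\alpha_i^2d_{i+1}/h_i$.

\emph{The last two stages.} For $i=N$,~\eqref{eq:form} holds with all coefficients zero, and the second line of~\eqref{eq:red} is $\phi_NE(A_N^2)$. As $\Var(\hat S_N)>0$, the saddle points consist of $(\kappa_N,\rho_N)=(0,0)$ and an arbitrary $g_N$. Hence $V_N^N$ has the form~\eqref{eq:form} with $d_N=e_N=0$, and Proposition~\ref{pr:stage} applies in stage $N-1$, whatever the interval.

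None of its cases allows $\varepsilon'\varepsilon=0$, which proves Theorem~\ref{th:none}. Only (a) allows a constant gain, which proves the nonexistence part of Theorem~\ref{th:pure} and the support claim of Theorem~\ref{th:beh}. For $N=2$, case (c) gives the strategies of Theorem~\ref{th:two}, and~\eqref{eq:red} gives~\eqref{eq:valuetwo}.

\emph{Induction.} In case (a), $v=\varepsilon^2\sigma_i^2\lambda/(\lambda-1)$, so the regression rule is~\eqref{eq:purerule} and $\gamma=1/\lambda$. In case (b), the rule is $(0,k_i\mu_i)$ and $\gamma=1$. In both cases every saddle point has $d_{i+1}E(U_i)=d_{i+1}\sigma_i^2/\lambda$, because it is tight unless $d_{i+1}=0$. By~\eqref{eq:red}, whichever saddle points are played, $V_i^N$ again has the form~\eqref{eq:form}, with
\begin{equation}
d_i=\gamma h_ik_i^2+\alpha_i^2d_{i+1}/\lambda .
\label{eq:d}
\end{equation}
Thus Proposition~\ref{pr:stage} applies in every stage $i<N$. Moreover $d_i>0$ for $i<N$, so $w>0$ exactly when $i\leq N-2$. Cases (a) and (b) are now the descriptions in Theorems~\ref{th:pure} and~\ref{th:beh}. Tight attacks with equiprobable gains $\pm t$, for $0<t\leq\min(-\varepsilon',\varepsilon)$, provide a continuum of SPEs in Theorem~\ref{th:beh}.

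Finally, subtracting~\eqref{eq:riccati} from~\eqref{eq:hat} and from~\eqref{eq:check} gives~\eqref{eq:d} with $\gamma=1/\lambda$ and $\gamma=1$, respectively. So $\tilde\theta_i+d_i$ equals $\hat\theta_i$ in case (a) and $\check\theta_i$ in case (b). Since $e_i=\sum_{j=i+1}^N(\tilde\theta_j+d_j)\omega_{j-1}^2$, both corollaries follow from~\eqref{eq:form}.
\end{proof}

\end{document}
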